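# Finite Lists of SDP Objectives at the Minimal Number of Specifications: A Convexity Obstruction and Two Classifications

Claude

*Autonomous unpublished manuscript*

**Abstract**— An $n\times n$ positive semidefinite (PSD) matrix of rank $k<n$ has $nk-k(k-1)/2$ degrees of freedom. Suppose that exactly this many linear specifications are given, with a generically invertible Jacobian. We ask whether a finite list of linear objectives, fixed before the input is known, can make the semidefinite relaxation return a rank-$k$ solution for almost every feasible input. We prove that this is possible only if every input with a positive definite solution also has a PSD solution of rank at most $k$. We then settle two classes. For specified entries, a list exists exactly when the indices with known diagonal form a $(k-1)$-tree and the neighborhood of every other index is a $k$-clique of that tree. For shortest sums of squares on real varieties of minimal degree with dense real points, a list exists exactly for quadrics, rational normal curves and their cones. In particular, no finite list finds Hilbert's three squares for almost every nonnegative ternary quartic.

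## I. Introduction

Suppose that an $n\times n$ PSD matrix $X$ of rank at most $k$ is sought from the specifications

$$\langle M_r,X\rangle=y_r,\qquad r=1,\dots,m. \tag{1}$$

The PSD matrices of rank $k$ form a manifold of dimension $d(n,k)=nk-k(k-1)/2$.

Ashraphijuo, Madani and Lavaei [1] replace the rank constraint by a linear objective, which gives a semidefinite program (SDP). For $m=d(n,k)$, they show that a suitable objective recovers all matrices near a given non-critical point. For $m>k(2n-k)$ generic specifications, they show that finitely many objectives recover all PSD matrices of rank $k$. A general theory of local exactness is developed in [2].

We ask when a finite list already exists at $m=d(n,k)$. The compactness argument of [1] does not decide this, because the local result fails at critical points. The question is especially concrete when the specifications are entries of $X$. This model is used in the experiments of [1], but is not covered by its generic theorem.

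Several sufficient conditions are known for entries and distances. Objectives built from a graph give solutions whose rank is controlled by its treewidth [3], and a stretching objective localizes planar triangulations [4]. Our constructions are of the same kind, and the new part is the converse. It requires an extremal theorem for the Gram dimension of Laurent and Varvitsiotis [5]. Forbidden minors are known for Gram dimension at most four [5] and for flattenability in dimension at most three [6]. The edge bound in the flattenable case follows from [7]. We determine the graphs attaining the bound in every dimension.

Shortest sums of squares on varieties of minimal degree are another source of problems with $m=d(n,k)$ [8], [9]. For ternary quartics, [10] suggests trying random objectives until three squares appear. The closest work is by Vill [11]. He finds objectives that select two squares for every positive binary sextic with distinct zeros. He also shows that the average of the Gram spectrahedra of ternary quartics has only one-dimensional normal cones. We treat arbitrary finite lists and all varieties in this class.

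### A. Notations

$\mathbb S_n$ is the space of real symmetric matrices, with $\langle A,B\rangle=\operatorname{trace}(AB)$. The manifold of PSD matrices of rank $k$ is $\mathcal S^+_{n,k}$. Its tangent space at $PP^T$ consists of the matrices $PV^T+VP^T$. We write $p\odot q=pq^T+qp^T$, and $\mathrm i$ is the imaginary unit.

The closed neighborhood of a vertex $v$ is $\Gamma[v]$. A *$(k-1)$-tree* is a graph built from the complete graph $K_k$ by repeatedly adding a vertex joined to an existing $(k-1)$-clique. A $0$-tree has no edges. We use the standard dimension and stratification properties of semialgebraic sets [12].

## II. Problem Statement and Preliminaries

Let $1\le k<n$, put $\mathcal F(X)=[\langle M_r,X\rangle]_{r=1}^m$, and let $\mathcal Z\subset\mathbb S_n$ be the kernel of $\mathcal F$. A *solution* for the input $y$ is a PSD matrix of rank at most $k$ satisfying (1). The relaxation with objective $N$ is

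$$\text{minimize }\langle N,X\rangle\quad\text{subject to}\quad \mathcal F(X)=y,\quad X\succeq0. \tag{2}$$

Define

$$\mathcal Y=\{\mathcal F(X):X\succeq0,\ \operatorname{rank}X\le k\},\qquad \Omega=\{\mathcal F(X):X\succ0\}.$$

**Definition 1:** The specifications are *minimal* if $m=d(n,k)$ and the restriction of $\mathcal F$ to $\mathcal S^+_{n,k}$ has a non-critical point.

For minimal specifications, $\mathcal F$ is onto and $\mathcal Z\ne0$. The convex set $\Omega$ is the interior of the set of inputs for which (2) is feasible. Three further facts will be used.

- The critical set has dimension at most $m-1$, because criticality of $PP^T$ is a nontrivial algebraic condition on $P$. The PSD matrices of rank below $k$ have dimension $m-(n-k+1)\le m-2$.
- The images of non-critical points form an open subset of $\Omega$ that is dense in $\mathcal Y$.
- By Sard's theorem, almost every $y\in\mathcal Y$ has only non-critical solutions of rank $k$. These are finitely many, since they form a discrete semialgebraic set.

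**Definition 2:** A finite list $N_1,\dots,N_q$ *solves* the problem if, for almost every $y\in\mathcal Y$, one of the programs (2) has a unique optimum and that optimum has rank at most $k$. The list *recovers* if almost every $X\in\mathcal S^+_{n,k}$ is the unique optimum of one of the programs with input $\mathcal F(X)$.

The list may depend on the $M_r$, but not on $y$. Uniqueness is required, as in [1], since otherwise $N=0$ would qualify. A recovering list also solves, because $\mathcal F$ sends null subsets of $\mathcal S^+_{n,k}$ to null sets.

**Definition 3:** When the specifications are entries of $X$, their *pattern* is the graph $G$ with an edge $uv$ for each specified $X_{uv}$. Specified diagonal entries are loops, and $\Lambda$ is the set of looped vertices.

**Definition 4** ([5], [6]): A simple graph has *Gram dimension* at most $k$ if any vectors placed at its vertices can be replaced by vectors in $\mathbb R^k$ with the same norms and the same inner products along edges. It is *$(k-1)$-flattenable* if any points placed at its vertices can be replaced by points in $\mathbb R^{k-1}$ with the same edge lengths.

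## III. Main Results

The first theorem says that a finite list can exist only when the rank constraint has no effect on feasibility inside $\Omega$.

**Theorem 1:** If the specifications are minimal and a finite list solves the problem, then $\Omega\subseteq\mathcal Y$. In particular, the closure of $\mathcal Y$ is convex.

For entries, the existence of a list has a combinatorial description.

**Theorem 2:** For minimal specifications given by a pattern $G$, the following are equivalent:

(a) A finite list solves the problem.

(b) A single objective solves the problem.

(c) A finite list recovers.

(d) Apart from its loops, $G[\Lambda]$ is a $(k-1)$-tree, and the neighborhood of each vertex outside $\Lambda$ is a $k$-clique of $G[\Lambda]$.

When these hold, the shortest recovering list has exactly $2^{|\Lambda|-k}$ members.

The passage from Theorem 1 to Theorem 2 uses the following extremal result.

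**Theorem 3:** Let $G$ be a simple graph on $n\ge k$ vertices that has Gram dimension at most $k$, or is $(k-1)$-flattenable. Then $G$ has at most

$$e(n,k)=(k-1)n-k(k-1)/2$$

edges, with equality if and only if $G$ is a $(k-1)$-tree.

Generic rigidity in $\mathbb R^{k-1}$ requires at least $e(n,k)$ edges. Thus, for $n\ge k$, only $(k-1)$-trees are both rigid and flattenable in that dimension.

Next, let $\mathcal X\subset\mathbb P^{n-1}$ be an irreducible real variety of dimension $k-1$, where $2\le k<n$. Assume that it lies in no hyperplane, has Zariski dense real points, and has minimal degree $n-k+1$. In suitable real coordinates, $\mathcal X$ is a quadric hypersurface, the Veronese surface, a smooth rational normal scroll, or an iterated cone over one of these [8]. Scrolls of dimension one are the rational normal curves.

Let $\mathcal F$ send a symmetric matrix to its quadratic form restricted to $\mathcal X$. By [9, Theorem 1.1 and Lemma 1.2], these specifications are minimal, and every nonnegative quadratic form on $\mathcal X$ is a sum of $k$ squares. The necessary condition of Theorem 1 therefore always holds.

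**Theorem 4:** For these specifications:

(a) A finite list solves the problem if and only if $\mathcal X$ is a quadric hypersurface, a rational normal curve, or an iterated cone over such a curve. One objective then suffices.

(b) A finite list recovers if and only if $\mathcal X$ is a quadric hypersurface.

The Veronese surface corresponds to ternary quartics. Since the set of unsolved inputs is semialgebraic, every finite list fails on a nonempty open set of positive ternary quartics.

## IV. Proofs

Call $N$ *admissible* if (2) has a unique optimum for at least one $y\in\Omega$. Such an $N$ is not orthogonal to $\mathcal Z$, and $\langle N,Z\rangle>0$ for every nonzero PSD matrix $Z\in\mathcal Z$. Almost every point of $\mathcal Y$ lies in $\Omega$, so we may delete inadmissible objectives from every list.

Let $\mathcal R(N)$ be the set of non-critical $X\in\mathcal S^+_{n,k}$ that are the unique optimum for their own input. This set is semialgebraic.

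**Lemma 1:** Let the specifications be minimal, let $N$ be admissible, and let $y\in\Omega$.

(i) If $PP^T$ is optimal for $y$ and $Z=PV^T+VP^T\in\mathcal Z$, then $\langle N,Z\rangle=0$.

(ii) If $X_j$ is optimal for $y_j$ and $y_j\to y$, then $(X_j)$ is bounded and its limit points are optimal for $y$.

(iii) If $N_1,\dots,N_q$ solves the problem and $y\in\overline{\mathcal Y}$, then some $N_s$ has an optimum for $y$ that lies in $\overline{\mathcal R(N_s)}$.

*Proof:* By Slater's condition, the dual optimum is attained with no gap. Hence there is $S\succeq0$ with $S-N\in\operatorname{span}\{M_r\}$ and $SP=0$. Then $\langle N,Z\rangle=\langle S,Z\rangle=0$, which proves (i).

For (ii), let $X'\succ0$ be feasible for $y$, and let $\mathcal F^+$ be a linear right inverse of $\mathcal F$. For large $j$, the matrix $X'+\mathcal F^+(y_j-y)$ is feasible for $y_j$. Therefore

$$\limsup_j\,\langle N,X_j\rangle\le\langle N,X'\rangle.$$

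If $(X_j)$ were unbounded, a normalized subsequence would converge to a nonzero PSD matrix $Z\in\mathcal Z$ with $\langle N,Z\rangle\le0$, which is impossible. Limit points are optimal because the matrices $X'$ are dense in the feasible set.

For (iii), the facts in Section II show that $\bigcup_s\mathcal F(\mathcal R(N_s))$ is dense in $\mathcal Y$. Approximate $y$ from this set, pass to a subsequence with constant $s$, and apply (ii). ∎

The next proof uses the averaging identity familiar from rigidity theory [13]. If $\bar P=(P+P')/2$ and $V=P-P'$, then

$$PP^T-P'P'^T=\bar PV^T+V\bar P^T. \tag{3}$$

**Proof of Theorem 1:** By Lemma 1(iii), $\mathcal Y\cap\Omega$ is closed in $\Omega$. It also has nonempty interior. Suppose that it is not all of $\Omega$. Its boundary $\mathcal B$ in $\Omega$ then disconnects $\Omega$, so the semialgebraic set $\mathcal B$ has dimension $m-1$.

Matrices of rank below $k$ account for a set of dimension at most $m-2$. By Lemma 1(iii), there is therefore an objective $N$ in the list for which

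$$\Sigma=\{X\in\overline{\mathcal R(N)}:\operatorname{rank}X=k,\ \mathcal F(X)\in\mathcal B\}$$

has an image of dimension $m-1$. Every point of $\Sigma$ is optimal for its input, by Lemma 1(ii). Every point of $\Sigma$ is also critical, because its image is not interior to $\mathcal Y$.

Partition the critical set into finitely many smooth semialgebraic pieces, each contained in or disjoint from $\Sigma$, on which $\mathcal F$ has constant rank. Some piece $\Sigma_0\subseteq\Sigma$ has dimension $m-1$ and is immersed by $\mathcal F$. The closures of the other pieces meet $\Sigma_0$ in dimension at most $m-2$. Choose $X_0\in\Sigma_0$ outside these closures. Near $X_0$, the critical set is exactly $\Sigma_0$.

Take target coordinates centered at $\mathcal F(X_0)$ in which the local image of $\Sigma_0$ is the zero set of the last coordinate. Pull back the first $m-1$ coordinates and add a defining function $t$ for $\Sigma_0$. On a small box around $X_0$, the map becomes

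$$(s,t)\longmapsto(s,g(s,t)),\qquad g(s,0)=0,\qquad \partial_tg\ne0\ \text{ for }t\ne0.$$

If $\partial_tg$ had the same sign on both halves of the box, the image would contain a neighborhood of $\mathcal F(X_0)\in\mathcal B$. So the signs are opposite, and $g$ itself has the same sign on both halves.

Choose $X_j\in\mathcal R(N)$ converging to $X_0$. These points are non-critical, so they have $t\ne0$. For large $j$, the intermediate value theorem gives $X_j'$ in the opposite half with

$$\mathcal F(X_j')=\mathcal F(X_j),\qquad X_j'\to X_0.$$

Write $X_j=P_jP_j^T$ and $X_j'=P_j'P_j'^T$, with both factors converging to the same $n\times k$ factor of $X_0$. By (3), the nonzero matrix $X_j-X_j'\in\mathcal Z$ is tangent at $\bar P_j\bar P_j^T$. This point is therefore critical. It is close to $X_0$, so it lies in $\Sigma_0$ and is optimal for an input in $\Omega$.

Lemma 1(i) now gives $\langle N,X_j-X_j'\rangle=0$. This contradicts the uniqueness of the optimum $X_j$. ∎

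For an edge $uv$ of a simple graph $G$, the *compression from $v$ to $u$* replaces each edge $vw$ with $w\notin\Gamma[u]$ by the edge $uw$. This operation is due to Kelmans [14]. It preserves the edge $uv$, the number of edges, and all degrees outside $\{u,v\}$.

**Lemma 2:** Compression along an edge preserves Gram dimension at most $k$. It also preserves $(k-1)$-flattenability.

*Proof:* Let $G'$ be the compressed graph, and let vectors $(p_w)$ be given. Replace $p_v$ by $p_u+\varepsilon p_v$. Choose vectors $(q_w)$ in $\mathbb R^k$ with the same data on $G$ as this modified configuration. Put

$$q_v'=(q_v-q_u)/\varepsilon,\qquad q_w'=q_w\quad(w\ne v).$$

Since $uv$ is an edge, $\|q_v'\|=\|p_v\|$. If $w=u$ or $w$ is a common neighbor of $u$ and $v$, then $\langle q_v',q_w'\rangle=\langle p_v,p_w\rangle$. For a moved edge $uw$,

$$\langle q_u',q_w'\rangle=\langle q_v,q_w\rangle-\varepsilon\langle q_v',q_w\rangle=\langle p_u,p_w\rangle+O(\varepsilon).$$

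All other data on $G'$ are exact. The vectors are bounded, so a limit point as $\varepsilon\to0$ is the required configuration.

For flattenability, use $p_u+\varepsilon(p_v-p_u)$ and $q_v'=q_u+(q_v-q_u)/\varepsilon$. The edge $uv$ and each triangle containing it are reproduced congruently. Hence the edges remaining at $v$ have the correct lengths, and the moved edges have error $O(\varepsilon)$. Translate each component of $G'$ to keep it bounded, and pass to a limit. ∎

**Proof of Theorem 3:** The norms and edge inner products of unrestricted configurations fill an open set of dimension $n+|E|$. Configurations in $\mathbb R^k$ have $d(n,k)=n+e(n,k)$ parameters up to orthogonal maps. This proves the bound for Gram dimension. Likewise, unrestricted edge lengths fill an open set of dimension $|E|$, while configurations in $\mathbb R^{k-1}$ have $e(n,k)$ parameters up to isometry.

A $(k-1)$-tree has $e(n,k)$ edges. For the converse, both graph classes are closed under subgraphs and compression along edges, and neither contains $K_{k+1}$. We use induction on $n$ and, for fixed $n$, downward induction on the sum of squared degrees. If $n=k$, the graph is complete. Let $n>k$. We first find a vertex $z$ of degree at most $k-1$.

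Suppose that $\Gamma[u]$ and $\Gamma[v]$ are nested for every edge $uv$. A vertex $z$ of minimum degree then satisfies $\Gamma[z]\subseteq\Gamma[u]$ for each neighbor $u$. Thus $\Gamma[z]$ is a clique, and $z$ has degree at most $k-1$.

Otherwise, some edge $uv$ has $a=|\Gamma[u]\setminus\Gamma[v]|>0$ and $b=|\Gamma[v]\setminus\Gamma[u]|>0$. Compression raises the sum of squared degrees by $2ab$. By induction, the compressed graph is a $(k-1)$-tree.

A $(k-1)$-tree on more than $k$ vertices has two nonadjacent vertices of degree $k-1$. Indeed, this holds on $k+1$ vertices, and each later vertex is adjacent to at most one member of such a pair and can replace it. Since $uv$ is still an edge, one member $z$ of the pair lies outside $\{u,v\}$. It has degree $k-1$ in $G$ as well.

In both cases, $G-z$ has at least $e(n-1,k)$ edges. Hence $z$ has degree exactly $k-1$, and $G-z$ is a $(k-1)$-tree by induction. Suppose that two neighbors $u,w$ of $z$ are nonadjacent. Compressing from $z$ to $u$ and deleting $z$ gives a graph containing $G-z$ and the additional edge $uw$. This violates the edge bound. So the neighbors of $z$ form a clique, and $G$ is a $(k-1)$-tree. ∎

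**Proof of Theorem 2:** Both (b) and (c) imply (a). Assume (a), so that $\Omega\subseteq\mathcal Y$ by Theorem 1. We write PSD completions as Gram matrices of vectors $p_v$. Steps 1–3 concern an arbitrary vertex $w\notin\Lambda$.

*Step 1: For almost every $y\in\Omega$, some solution minimizes $X_{ww}$ over all PSD completions.*

Let $D_t$ be the identity matrix with its $(w,w)$ entry replaced by $t$. The map $X\mapsto D_tXD_t$ induces an invertible linear map $y\mapsto y^t$ that preserves $\Omega$. For almost every $y\in\Omega$, all inputs $y^t$ with $t=1,2,\dots$ are solved by the list, and $y$ has finitely many solutions.

Hence there are one solution $X$ and one objective $N$ such that $D_tXD_t$ is optimal for infinitely many $t$. For these $t$, every PSD completion $X'$ of $y$ satisfies

$$\langle D_tND_t,X'-X\rangle\ge0.$$

Dividing by $t^2$ and taking the limit gives $N_{ww}(X'_{ww}-X_{ww})\ge0$. Admissibility gives $N_{ww}>0$, because $e_we_w^T\in\mathcal Z$.

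*Step 2: The looped neighbors of $w$ contain a $k$-clique.*

Let $C$ be the set of these neighbors, and let $Q\subseteq C$ be a clique that is maximal under inclusion. If $C$ is empty, so is $Q$. Take a positive definite matrix $H$ indexed by $\Lambda$, and a vector $\lambda\in\mathbb R^Q$ without zero entries. Define an input by reading the entries within $\Lambda$ from $H$, setting

$$y_{wc}=\sum_{a\in Q}\lambda_aH_{ac}\qquad(c\in C),$$

and choosing all remaining specified entries freely.

This parametrization is a submersion. The specified entries of $H$ are free, and $\lambda$ controls the entries $y_{wa}$ with $a\in Q$. Each $c\in C\setminus Q$ has a non-neighbor $a\in Q$, and varying the unspecified entry $H_{ac}$ changes only $y_{wc}$. The resulting inputs therefore form a nonempty open set $\mathcal O$.

Put $\mu=\lambda^TH[Q,Q]\lambda$. Border $H$ by the row $\lambda^TH[Q,\Lambda]$ and the diagonal entry $\mu+\varepsilon$, where $\varepsilon>0$. This matrix is positive definite. It extends to a positive definite completion when the other unspecified diagonal entries are taken large. Thus $\mathcal O\subseteq\Omega$, and the infimum of $X_{ww}$ is at most $\mu$.

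In every PSD completion, $\mu$ is the squared norm of the projection of $p_w$ onto $\operatorname{span}\{p_a:a\in Q\}$. A minimizer must therefore have $p_w$ in that span. By Step 1, almost every input in $\mathcal O$ has a solution whose principal minor on $Q\cup\{w\}$ vanishes. If $|Q|<k$, such matrices form a set of dimension below $m$, a contradiction.

*Step 3: The vertex $w$ has no other neighbors.*

Let $Q_0$ be a $k$-clique from Step 2, and suppose that $c\notin Q_0$ is a neighbor of $w$. The input of the positive definite matrix $I+\frac12e_w\odot e_c$ has a realization in $\mathbb R^k$. In it, the vectors indexed by $Q_0$ form an orthonormal basis and are orthogonal to $p_w$. Hence $p_w=0$, which contradicts $\langle p_w,p_c\rangle=1/2$.

*Step 4: The looped part is a $(k-1)$-tree.*

Put $\ell=|\Lambda|$. Then $\ell\ge k$, and the number of specified entries within $\Lambda$ is

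$$d(n,k)-k(n-\ell)=\ell+e(\ell,k).$$

A positive definite matrix on $\Lambda$ extends by an identity block, so its specified entries can be realized in $\mathbb R^k$. The norms are specified, so taking limits gives the same for PSD matrices. Thus $G[\Lambda]$ has Gram dimension at most $k$, and Theorem 3 proves (d).

*Step 5: Construction of the list.*

Assume (d), and fix a construction order for the tree. Each vertex $v$ after the first $k$ is attached to a $(k-1)$-clique $T_v$. Every $(k-1)$-clique of a $(k-1)$-tree lies in a $k$-clique, so there is an earlier vertex $v^*$ for which $T_v\cup\{v^*\}$ is a $k$-clique. For $\sigma\in\{\pm1\}^{\ell-k}$, define

$$\langle N_\sigma,X\rangle=-\sum_v\sigma_vX_{vv^*}+\sum_{w\notin\Lambda}X_{ww}. \tag{4}$$

Let $y\in\Omega$ and consider any PSD completion. Split $p_v=\pi+\nu$ and $p_{v^*}=\pi^*+\nu^*$ into components in and orthogonal to $\operatorname{span}\{p_a:a\in T_v\}$. The input determines $\langle\pi,\pi^*\rangle$ and the positive numbers $\|\nu\|$ and $\|\nu^*\|$. By the Cauchy–Schwarz inequality,

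$$-\sigma_vX_{vv^*}\ge-\sigma_v\langle\pi,\pi^*\rangle-\|\nu\|\|\nu^*\|,$$

with equality exactly when $\nu/\|\nu\|=\sigma_v\nu^*/\|\nu^*\|$. Similarly, $X_{ww}$ is at least the squared norm of the projection of $p_w$ onto the span of its neighbors. This bound is determined by $y$, and equality holds exactly when $p_w$ lies in that span.

Realize the first clique in $\mathbb R^k$, and place the remaining vectors successively according to these equality conditions. This produces a completion attaining every bound, and the conditions determine its Gram matrix. It is therefore the unique optimum of (4), which proves (b).

Conversely, in any realization in $\mathbb R^k$, the vectors $\nu$ and $\nu^*$ lie on one line, and each $p_w$ lies in the span of its neighbors. So each $y\in\Omega$ has exactly $2^{\ell-k}$ solutions, one for each $\sigma$. This proves (c). Any recovering list must return all these solutions for almost every $y\in\Omega$, and each program returns at most one. Hence no shorter list exists. ∎

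**Proof of Theorem 4:** The real points of $\mathcal X$ span the ambient space. Thus $\mathcal Z$ has no nonzero semidefinite element, and the feasible sets of (2) are compact. We identify $\mathbb R^n$ with the linear forms on $\mathcal X$.

*Cones.* Passing to a cone adds a fully specified row and column, with diagonal entry $\alpha$ and remaining entries $\beta$. For $\alpha>0$, the Schur complement identifies the new program with the old one at the input $y-\mathcal F(\beta\beta^T)/\alpha$, and lowers ranks by one. Only the old block of the objective matters. By Fubini's theorem, the existence and lengths of solving and recovering lists are unchanged.

*Quadrics.* Here $\mathcal Z=\mathbb RZ$ and $k=n-1$. For $y\in\Omega$, the feasible set is a segment whose only singular points are its endpoints. The objective $Z$ solves the problem, and the list $Z,-Z$ recovers.

*The Veronese surface.* The linear forms are now the quadratic forms in $x_1,x_2,x_3$. Put $\rho=x_1^2+x_2^2$ and

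$$f=\rho^2+4\rho x_3^2+x_3^4.$$

This quartic has a positive diagonal Gram matrix in the monomial basis, so $f\in\Omega$. We claim that whenever $f=p_1^2+p_2^2+p_3^2$, the span of the $p_j$ contains $x_1x_3$ and $x_2x_3$.

Compare the coefficients of $x_3^4$ and $x_3^3$. After an orthogonal change of the $p_j$, we have

$$p_1=x_3^2+h_1,\qquad p_2=x_3l_2+h_2,\qquad p_3=x_3l_3+h_3,$$

where the $l_j$ are linear and the $h_j$ are quadratic in $x_1,x_2$. With $Q=l_2^2+l_3^2$, the other coefficients give

$$h_1=2\rho-Q/2,\qquad l_2h_2+l_3h_3=0,\qquad h_2^2+h_3^2=-3\rho^2+2\rho Q-Q^2/4.$$

The last equation shows that $Q$ has no nontrivial real zero, so $l_2,l_3$ are independent. Hence $(h_2,h_3)=\lambda(-l_3,l_2)$ for a real linear form $\lambda$. The last equation then shows that $Q$ divides $\rho^2$, so $Q$ is a scalar multiple of $\rho$. It follows that $\lambda^2$ is a scalar multiple of $\rho$, which forces $\lambda=0$. This proves the claim.

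Consequently, for every solution $PP^T$ of $f$, the element

$$Z_0=(x_1x_3)\odot(x_1x_2)-(x_2x_3)\odot(x_1^2)$$

of $\mathcal Z$ has the form $PV^T+VP^T$. The same holds for $\gamma f\in\Omega$ and $\gamma Z_0$, for every invertible linear substitution $\gamma$. If a list solves the problem, Lemma 1(iii) and (i) give

$$\prod_{s=1}^q\langle N_s,\gamma Z_0\rangle=0\qquad\text{for all }\gamma\in GL_3(\mathbb R).$$

Each factor is polynomial in $\gamma$, so one factor vanishes identically. The substitution $x_3\mapsto x_3+x_2$ adds to $Z_0$ the element

$$Z_1=(x_1x_2)\odot(x_1x_2)-(x_2^2)\odot(x_1^2).$$

Permuting the variables in $Z_0$ and $Z_1$ gives a basis of the six-dimensional space $\mathcal Z$. Thus some $N_s$ is orthogonal to $\mathcal Z$, which contradicts admissibility.

*Notation for scrolls.* A smooth scroll is given by integers $a_1\ge\dots\ge a_{k-1}\ge1$. Let $\mathcal V_j$ consist of the vectors in $\mathbb R[t]^{k-1}$ whose $c$-th coordinate has degree at most $a_c-j$. The linear forms are $\mathcal V_0$. An $n\times k$ factor $P$ is then a $(k-1)\times k$ matrix polynomial $B(t)$, and its input is $A(t)=B(t)B(t)^T$.

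The ideal of the scroll is generated by its $2\times2$ minors [15]. In this notation, $\mathcal Z$ is spanned by

$$Z(g,h)=(tg)\odot h-g\odot(th),\qquad g,h\in\mathcal V_1.$$

For admissible $N$, the alternating form $\omega_N(g,h)=\langle N,Z(g,h)\rangle$ is therefore nonzero. Extend it complex bilinearly. Replacing the multiplier $t$ by $t-\tau$, with $\tau\in\mathbb C$, does not change $Z(g,h)$. Lemma 1(i), applied to real and imaginary parts, gives the following.

$(*)$ *If $B$ gives an optimum of $N$ for an input in $\Omega$, and $(t-\tau)g$ and $(t-\tau)h$ lie in the complex span of its columns, then $\omega_N(g,h)=0$.*

*Curves: one objective solves.* Let $k=2$ and $a=a_1$. Choose $N$ so that its value on the Gram matrix of $\sum_jp_j^2$ is $-\sum_j|p_j(\mathrm i)|^2$. For $y\in\Omega$, duality gives a linear functional $L$ such that

$$S(p)=L(p^2)-|p(\mathrm i)|^2$$

is PSD on $\mathcal V_0$, and every optimum has its range in $\ker S$.

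The form $L(p^2)$ is positive definite. Otherwise, take a nonzero $p$ of least degree with $L(p^2)=0$. Then $p(\mathrm i)=0$, so $p=(1+t^2)h$. The identity $p^2=h^2+2(th)^2+(t^2h)^2$ forces $L(h^2)=0$, a contradiction.

Thus $S$ is positive definite on $\{p:p(\mathrm i)=0\}$, and $\dim\ker S\le2$. Every optimum has rank at most two. It is unique, because $p^2,ph,h^2$ are linearly independent whenever $p,h$ are.

*Curves: no list recovers when $a\ge3$.* Let $\tau$ be nonreal, and let $u,v$ be coprime real polynomials of degree $a-2$. The factor

$$B=(t-\tau)(t-\bar\tau)\,[u,\ v]$$

has a positive input of degree $2a$, which lies in $\Omega$. If a list recovers, Lemma 1(ii) shows that $B$ gives an optimum of some member $N$. By $(*)$,

$$\omega_N\big((t-\bar\tau)u,(t-\bar\tau)v\big)=0.$$

This expression is polynomial in $\bar\tau,u,v$, so it vanishes identically for one member of the list. Its coefficients give

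$$\omega_N(u,v)=\omega_N(tu,tv)=\omega_N(tu,v)+\omega_N(u,tv)=0\qquad(u,v\in\mathcal V_2).$$

The first two relations cover all pairs of distinct monomials in $\mathcal V_1$ except $\{1,t^{a-1}\}$. The third, with $u=1$ and $v=t^{a-2}$, covers that pair. Hence $\omega_N=0$, a contradiction. The remaining curve, with $a=2$, is a quadric.

*Higher-dimensional scrolls.* Let $k\ge3$, exclude the quadric with $k=3$ and $a_1=a_2=1$, and suppose that a list solves the problem. Consider

$$\mathcal E=\{A\in\Omega:\operatorname{rank}A(\mathrm i)\le k-3\}.$$

It contains $\operatorname{diag}\big((1+t^2)^{a_c}\big)$. Evaluation at $\mathrm i$ maps the input space onto the complex symmetric matrices. Those of corank at least two form an irreducible variety of complex codimension three. Therefore $\dim\mathcal E=m-6$.

Let $\mathcal T$ be the set of triples $(\xi,\eta,B)$ in which $B$ is a real factor and $\xi,\eta\in\mathbb C^k$ are independent vectors with

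$$\xi^T\xi=\xi^T\eta=0,\qquad B(\mathrm i)\xi=B(\mathrm i)\eta=0.$$

Since $k\ge3$, the pairs $(\xi,\eta)$ form a connected manifold of real dimension $4(k-1)$. Each pair imposes $4(k-1)$ independent real linear conditions on $B$. Hence $\mathcal T$ is a connected real analytic manifold of dimension $nk$. Define on it the analytic functions

$$\phi_s(\xi,\eta,B)=\omega_{N_s}\!\left(\frac{B\xi}{t-\mathrm i},\frac{B\eta}{t-\mathrm i}\right).$$

Their zero sets are semialgebraic.

Fix $A\in\mathcal E$. By Lemma 1(iii), some factor $B$ of $A$ gives an optimum of some $N_s$. Put $U=\ker B(\mathrm i)$. Taking orthogonal complements for the bilinear form $\xi^T\eta$, we have

$$\operatorname{rank}A(\mathrm i)=k-\dim U-\dim(U\cap U^\perp).$$

Thus either $\dim U\ge3$, or $\dim U=2$ and $U\cap U^\perp\ne0$. In the first case, choose any nonzero isotropic $\xi\in U$. In the second, choose a nonzero $\xi\in U\cap U^\perp$. In both cases there is an independent $\eta\in U\cap\xi^\perp$, and $\phi_s(\xi,\eta,B)=0$ by $(*)$.

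We obtain further zeros over the same $A$ by rescaling $\xi$ and $\eta$ and adding a multiple of $\xi$ to $\eta$. This gives six real parameters. We may also replace the triple by $(O^T\xi,O^T\eta,BO)$ with $O\in O(k)$. The stabilizer of $B$ is finite, because $A(0)\succ0$ gives $\operatorname{rank}B(0)=k-1$. The union of the zero sets of the $\phi_s$ therefore has dimension at least

$$(m-6)+6+k(k-1)/2=nk.$$

So some $\phi_s$ vanishes on an open subset of $\mathcal T$, and hence on all of $\mathcal T$. Write $\omega=\omega_{N_s}$.

If $k\ge4$, take $\xi=e_1+\mathrm ie_2$, $\eta=e_3+\mathrm ie_4$ and $B=[tg,-g,th,-h,0,\dots,0]$. This gives $\omega(g,h)=0$ for all $g,h\in\mathcal V_1$.

If $k=3$, take $\xi=e_1+\mathrm ie_2$, $\eta=e_3$ and $B=[tg,-g,(1+t^2)u]$, with $g\in\mathcal V_1$ and $u\in\mathcal V_2$. Real and imaginary parts give $\omega(g,tu)=\omega(g,u)=0$. Since $a_1\ge2$, the space $\mathcal V_2+t\mathcal V_2$ has codimension at most one in $\mathcal V_1$. An alternating form with such a radical is zero.

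Both cases contradict admissibility. A recovering list also solves, so this completes the proof of (a) and (b). ∎

## V. Examples

*Band matrices.* The entries $X_{uv}$ with $|u-v|<k$ form a fully looped $(k-1)$-tree. The $2^{n-k}$ objectives $\sum_u\pm X_{u,u+k}$ recover almost every PSD matrix of rank $k$, and no shorter list does.

*Failure of convexity.* Let $n=5$ and $k=3$. Specify the diagonal and the entries $12,13,23,14,24,35,45$. These specifications are minimal, since each vertex after the triangle $123$ is attached to two earlier ones. The input of $I+\frac12e_3\odot e_5$ lies in $\Omega$. In $\mathbb R^3$, it forces $p_3=\pm p_4$, which is incompatible with $X_{35}=1/2$ and $X_{45}=0$. By Theorem 1, every finite list fails on an open set of inputs that do have solutions.

*Convexity without a list.* Let $n=5$ and $k=2$. Take the looped path $1,2,3,4$ and an unlooped vertex $5$ adjacent to $1$ and $4$. An input in $\Omega$ fixes three angles in $(0,\pi)$ along the path. If all their signed sums were multiples of $\pi$, each angle would be $\pi/2$, and their sum $3\pi/2$ would be a contradiction. So $p_1,p_4$ can be chosen independent, and then $p_5$ can be placed. Thus $\Omega\subseteq\mathcal Y$, and the nine specifications are minimal. Nevertheless, Theorem 2 excludes a finite list, because $\{1,4\}$ is not a clique.

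## VI. Conclusions

For minimal specifications, finitely many fixed linear objectives can solve a rank-constrained feasibility problem only if the closure of its set of feasible inputs is convex. We have determined exactly when such a list exists for entry patterns and for varieties of minimal degree with dense real points. Both classifications show that convexity alone is insufficient. The results concern programs of the form (2), and do not restrict objectives chosen after seeing the input or relaxations with additional variables. We leave open the classification of patterns with more than $d(n,k)$ entries.

## References

[1] M. Ashraphijuo, R. Madani, and J. Lavaei, "Characterization of rank-constrained feasibility problems via a finite number of convex programs," in *IEEE 55th Conference on Decision and Control*, 2016.

[2] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

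[3] R. Madani, S. Sojoudi, G. Fazelnia, and J. Lavaei, "Finding low-rank solutions of sparse linear matrix inequalities using convex optimization," *SIAM Journal on Optimization*, vol. 27, 2017.

[4] D. Shamsi, N. Taheri, Z. Zhu, and Y. Ye, "Conditions for correct sensor network localization using SDP relaxation," arXiv:1010.2262.

[5] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Mathematical Programming*, vol. 145, pp. 291–325, 2014.

[6] M. Belk and R. Connelly, "Realizability of graphs," *Discrete & Computational Geometry*, vol. 37, 2007.

[7] M. Sitharam and J. Willoughby, "On flattenability of graphs," arXiv:1503.01489.

[8] G. Blekherman, G. G. Smith, and M. Velasco, "Sums of squares and varieties of minimal degree," *Journal of the American Mathematical Society*, vol. 29, pp. 893–913, 2016.

[9] G. Blekherman, D. Plaumann, R. Sinn, and C. Vinzant, "Low-rank sum-of-squares representations on varieties of minimal degree," arXiv:1606.04387.

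[10] A. Grinshpan and H. J. Woerdeman, "A linear-algebraic proof of Hilbert's ternary quartic theorem," arXiv:1905.04751.

[11] J. Vill, "Integrating spectrahedra," arXiv:2303.05815.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] R. Connelly and W. Whiteley, "Global rigidity: the effect of coning," *Discrete & Computational Geometry*, vol. 43, 2010.

[14] A. K. Kelmans, "On graphs with randomly deleted edges," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 37, 1981.

[15] D. Eisenbud and J. Harris, "On varieties of minimal degree (a centennial account)," *Proceedings of Symposia in Pure Mathematics*, vol. 46, 1987.
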